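\documentclass[reqno,11pt]{amsart}
\usepackage[top=3cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Chaos and Periodic Orbits in the PDE Model for Anisotropic Consensus-based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

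\begin{document}
\maketitle

\begin{abstract}
We study the long-time dynamics of the Fokker--Planck equation of anisotropic consensus-based optimization, in every dimension and for all drift and noise parameters $\lambda,\sigma>0$.
First, fix an inverse temperature $\beta$, an initial law with finite moments of all orders and no Dirac marginal, a continuous interval map, and an accuracy.
We construct a smooth separable objective with a unique global minimizer for which the successive peaks of the consensus point iterate the given map forever, with the given accuracy at each step.
This persists under small perturbations of the objective and of the initial law.
For a suitable map the dynamics is chaotic: the dilations of one initial law realize every binary sequence.
Second, consider any $C^2$ objective with polynomial growth and exactly two global minimizers, which are nondegenerate and differ in every coordinate.
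We prove that the number of time-periodic solutions tends to infinity as $\beta\to\infty$.
They form families, each with an amplitude bounded below independently of $\beta$, whose frequencies approach $(\lambda+\frac32\sigma^2)\sqrt{2+2\lambda/\sigma^2}$.
Both results rest on the power-law tails produced by the motion of the hyperplanes on which the diffusion degenerates.
\end{abstract}

\noindent{\small\textbf{MSC (2020):} 35Q84, 35K65, 35B10, 37L05, 90C26}

\noindent{\small\textbf{Keywords:} Consensus-based optimization, Component-wise diffusion, Power-law tails, Chaos, Periodic solutions}

\section{Introduction}

Consensus-based optimization (CBO) searches for a global minimizer of a function $L:\R^d\to\R$ using only its values. It was proposed by Pinnau et al.~\cite{PTTM}. The component-wise version of Carrillo et al.~\cite{CJLZ} is designed for high dimensions, and it can exploit separable structure in $L$ \cite{BRV}. In the mean-field limit a typical particle solves
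\begin{equation}\label{sde}
dX^i_t=-\lambda\bigl(X^i_t-m_i(t)\bigr)\,dt+\sigma\bigl(X^i_t-m_i(t)\bigr)\,dB^i_t,\qquad i=1,\dots,d,
\end{equation}
where $\lambda,\sigma>0$ and the $B^i$ are independent Brownian motions. Here $m$ is the consensus point of $\rho_t=\operatorname{Law}(X_t)$ at inverse temperature $\beta>0$:
\begin{equation}\label{cons}
m(t)=m_\beta^L(\rho_t):=\frac{\int xe^{-\beta L(x)}\,d\rho_t(x)}{\int e^{-\beta L(x)}\,d\rho_t(x)} .
\end{equation}
The law of the particle satisfies
\begin{equation}\label{pde}
\partial_t\rho=\lambda\nabla\cdot\bigl((x-m_\beta^L(\rho_t))\rho\bigr)+\frac{\sigma^2}{2}\sum_{i=1}^d\partial_{ii}\bigl((x_i-m_{\beta,i}^L(\rho_t))^2\rho\bigr).
\end{equation}

Li and Huang~\cite{LH} recently constructed unique global density-valued solutions of \eqref{pde}. The main obstacle in their work is that the diffusion vanishes on the moving hyperplanes $\{x_i=m_i(t)\}$. Their bounds grow exponentially in time and do not determine the long-time behavior. If the hyperplanes are at rest, each $X^i-m_i$ is a geometric Brownian motion tending to zero, whatever the size of $\sigma$. So the only stationary solutions are Dirac masses. We ask what the equation can do when the hyperplanes keep moving.

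The existing theory identifies situations in which solutions concentrate. Convergence to a Dirac mass holds for well-prepared initial data \cite{CCTT,CJLZ}. Exponential concentration holds for bounded Lipschitz objectives when $\sigma^2/\lambda$ is exponentially small in $\beta\operatorname{osc}L$ \cite{GHKV}. If $2\lambda>\sigma^2$, the minimizer is unique and lies in the support of $\rho_0$, and $\beta$ is large, any prescribed accuracy is reached at some finite time \cite{FKR}. The infinite time horizon is described as unresolved in \cite{FHKM}, and it has mostly been treated by modifying the model \cite{FHKM,HKS,BDP}. Modified models are also used for objectives with several minimizers \cite{BRW,FS}. Oscillations are known for other mean-field equations \cite{Sch,MP}, but we have not found periodic or chaotic solutions of \eqref{pde} in the literature.

We show that \eqref{pde} can reproduce the iteration of an arbitrary interval map, and that ordinary double-well objectives have many periodic solutions. No relation between $\lambda$ and $\sigma$ is needed. We work with the class of objectives used in \cite{LH}.

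\begin{assump}\label{ass}
There are constants $C_L,c_\ell,c_u,c_0,\ell>0$ and $s\ge0$ such that, for all $x,y\in\R^d$,
\[
|L(x)-L(y)|\le C_L(1+|x|+|y|)^s|x-y|,\qquad c_\ell(|x|^\ell-c_0)\le L(x)-\min L\le c_u(|x|^\ell+1).
\]
\end{assump}

\begin{definition}
A \emph{solution} of \eqref{pde} on $[0,\infty)$ or on $\R$ is the family of laws $\rho_t\in\mathcal P_1(\R^d)$ of a process solving \eqref{sde}, where $m$ is continuous and satisfies \eqref{cons}.
\end{definition}

For $\rho_0\in L^\infty\cap\mathcal P_4$, the unique weak solution of \cite{LH} is a solution in this sense, as shown in the uniqueness proof there. By \cite{GHV}, a unique solution exists whenever $\rho_0$ has finite moments of all orders, and $m_\beta^L$ is $W_2$-Lipschitz on sets of measures with bounded second moment. Synchronous coupling then shows that $m$ depends continuously on such data in $W_2$, locally uniformly in time.

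\begin{definition}
A \emph{zigzag with peaks} $x_0,x_1,\dots$ is a continuous function on $[0,\infty)$ with the following property. There are times $0=t_0<t_0'<t_1<t_1'<\cdots\to\infty$, with bounded gaps, such that the function is nondecreasing on $[t_n,t_n']$, nonincreasing on $[t_n',t_{n+1}]$, at most $-1$ at $t_n$, and equal to $x_n$ at $t_n'$.
\end{definition}

Our first main result is the following.

\begin{theorem}[Realization of interval maps]\label{thm:maps}
Let $d\ge1$ and $\lambda,\sigma,\beta>0$. Let $\bar\rho$ be a probability measure on $\R^d$ with finite moments of all orders, none of whose coordinate marginals is a Dirac mass. Let $\varphi:\R\to[0,1]$ be continuous and let $0<\eta<1/10$. Then there exist
\begin{itemize}
\item a smooth objective $\bar L(x)=\sum_i\bar L_i(x_i)$ satisfying Assumption~\ref{ass} with $\ell=2$, whose global minimizer is unique and nondegenerate,
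\item a continuous path $(\bar\rho^{\,\vartheta})_{\vartheta\in[0,1]}$ of dilations of $\bar\rho$ about its mean, with $\bar\rho^{\,1/2}=\bar\rho$,
\item nonconstant affine functions $a_1,\dots,a_d:\R\to\R$ and a number $\delta>0$,
\end{itemize}
with the following property. Suppose that $L$ satisfies Assumption~\ref{ass}, $\vartheta\in[0,1]$, and
\begin{equation}\label{nbhd}
\sup_x\,(1+|x|)\,\bigl|e^{-\beta L(x)}-e^{-\beta\bar L(x)}\bigr|\le\delta,\qquad W_1(\rho_0,\bar\rho^{\,\vartheta})\le\delta .
\end{equation}
Then, for every solution on $[0,\infty)$ starting from $\rho_0$ and every $i$, the function $a_i(m_i(t))$ is uniformly within $\eta$ of a zigzag whose peaks satisfy
\begin{equation}\label{orbit}
|x_0-\vartheta|\le\eta,\qquad |x_{n+1}-\varphi(x_n)|\le\eta\quad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

In particular none of these solutions converges, since $m_\beta^L$ is narrowly continuous. The datum $\bar\rho$ may be a Gaussian or the uniform law on a box, and $\sigma$ may be arbitrarily small.

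In the next statement, an \emph{excursion} is a connected component of $\{t:a_1(m_1(t))>-\frac34\}$ on which $a_1(m_1)$ exceeds $-\frac14$. We write $\hat x_n$ for the maximum of $a_1(m_1)$ on the $n$-th excursion, $n\ge0$.

\begin{corollary}[Chaos]\label{cor:chaos}
Let $d,\lambda,\sigma,\beta,\bar\rho$ be as in Theorem~\ref{thm:maps}, and put $I_0=[\frac15,\frac25]$, $I_1=[\frac35,\frac45]$. For suitable $\varphi$ and $\eta$, the following holds for every $L$ satisfying Assumption~\ref{ass} and the first condition in \eqref{nbhd}. For every sequence $(s_n)\in\{0,1\}^{\mathbb N}$ there is $\vartheta\in[0,1]$ such that the solution starting from $\bar\rho^{\,\vartheta}$ satisfies $\hat x_n\in I_{s_n}$ for all $n$.
\end{corollary}

The objective $\bar L$ is built for the given data and involves widely separated scales. In our second main result the objective is given in advance and $\beta$ is large. Set
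\begin{equation}\label{kappa}
\kappa=1+\frac{2\lambda}{\sigma^2},\qquad \Omega_*=\frac{\sigma^2}{2}(\kappa+2)\sqrt{\kappa+1}.
\end{equation}

\begin{theorem}[Periodic solutions]\label{thm:per}
Let $d\ge1$ and $\lambda,\sigma>0$. Let $L\in C^2(\R^d)$ satisfy Assumption~\ref{ass} and have second derivatives of polynomial growth. Suppose that $L$ has exactly two global minimizers $x^\pm$, that both Hessians $D^2L(x^\pm)$ are positive definite, and that $x^+_i\ne x^-_i$ for every $i$.

Then for every sufficiently large integer $j$ there are $\beta_j,c_j>0$ such that, for every $\beta\ge\beta_j$, equation \eqref{pde} has a density-valued solution of minimal period $2\pi/\Omega$ with
\[
m(t)=x^0+a\Bigl(\frac{x^+-x^-}{2}\cos\Omega t+O(j^{-1})\Bigr),
\]
where $x^0$ lies between $x^-$ and $x^+$ and
\[
\log a=-\frac{2\pi j}{\sqrt{\kappa+1}}+O(j^{1/2}),\qquad \Omega=\Omega_*+O(j^{-2/3}).
\]
The implied constants are independent of $j$ and $\beta$. At all times the density is at least $c_j$ on the balls $B_{c_j}(x^\pm)$. The number of periodic solutions, counted modulo time translation, tends to infinity as $\beta\to\infty$.
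\end{theorem}

Thus the limiting frequency depends neither on the objective nor on the dimension. The theorem covers $L(x)=(x^2-1)^2$ and, by taking products of solutions, gives periodic solutions for $\sum_i(x_i^2-1)^2$.

\begin{remark}
In Theorem~\ref{thm:maps} the objective depends on $\beta$, so there is no conflict with results that fix $L$ and $\rho_0$ and then take $\beta$ large. We do not claim that the solutions in Theorem~\ref{thm:per} are stable. They have finite moments exactly of the orders below $\kappa$, so they lie in $\mathcal P_4$ only when $2\lambda>3\sigma^2$. For $d=1$, both theorems also apply to isotropic CBO, which is then the same equation.
\end{remark}

Both proofs use one mechanism. A hyperplane that moves with speed $v$ feeds a tail of order $|x|^{-1-\kappa}$ behind it, at a rate proportional to $v^\kappa$. The tail travels outward at constant speed in the variable $\log|x|$. When it reaches a region where $L$ is low, it pulls on the consensus point. This is a delayed feedback, and $L$ determines its kernel. For Theorem~\ref{thm:maps} we choose the kernel so that the return map is $\varphi$. For Theorem~\ref{thm:per} we note that an oscillation of amplitude $a$ and frequency $\Omega$ comes back with a power of $a$ that depends on $\Omega$, and this power equals one exactly at $\Omega_*$.

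Several ingredients are classical. Power tails of affine stochastic equations go back to Kesten and Goldie \cite{Kes,Gol}, and the stationary law in Lemma~\ref{lem:flux} is Dufresne's \cite{Duf}. Mellin recursions for exponential functionals are surveyed in \cite{BY}, and complex tail exponents appear in \cite{JSB}. Reducing a specially designed delay equation to an interval map is an idea of an der Heiden and Walther \cite{HW}. The Fourier form of the CBO equation, with a skew-adjoint potential, was used by Sun \cite{Sun} to prove smoothing.

The paper is organized as follows. Section~\ref{sec:lin} contains estimates for a prescribed consensus point. Section~\ref{sec:delay} constructs a delay equation with a given return map. Section~\ref{sec:real} embeds it into \eqref{pde} and proves Theorem~\ref{thm:maps} and Corollary~\ref{cor:chaos}. Section~\ref{sec:per} proves Theorem~\ref{thm:per}.

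\section{A Priori Estimates for a Prescribed Consensus Point}\label{sec:lin}

We rescale time so that $\lambda=1$, and put
\[
q=\kappa-1=\frac{2}{\sigma^2},\qquad \Theta(s)=\frac{s(s-\kappa)}{q},\qquad G_t=e^{\sigma B_t-(1+\sigma^2/2)t}.
\]
Then $\E G_t^s=e^{\Theta(s)t}$. Equation \eqref{pde} is invariant under invertible affine changes of each coordinate, with $L$ transformed accordingly. We write $y_\pm=\max\{\pm y,0\}$ and $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$.

Consider one coordinate of \eqref{sde} with a given continuous $m$. Two solutions driven by the same noise satisfy $X_t-\tilde X_t=G_t(X_0-\tilde X_0)$, so
\begin{equation}\label{contr}
\E|X_t-\tilde X_t|=e^{-t}\,\E|X_0-\tilde X_0| .
\end{equation}
With $z=\E X$, $f=m-z$ and $Z=X-z$, we have $z'=f$ and
\begin{equation}\label{Z}
dZ=-Z\,dt+\sigma(Z-f)\,dB .
\end{equation}
The generator of \eqref{Z} is $\G_f=-y\partial_y+q^{-1}(y-f)^2\partial_y^2$. The estimates below hold for all solutions of \eqref{Z}, centered or not.

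\begin{lemma}[Moment estimates]\label{lem:mom}
Let $1\le p<\kappa$ and $\gamma_p=(\kappa-p)/(4q)$. Suppose that $|f(t)|\le F(t)=F_0+F_1e^{-\gamma_pt}$ with $F_0>0$ and $F_1\ge0$. Then
\[
\|Z_t\|_p\le C_p\bigl(e^{-\gamma_pt}\|Z_0\|_p+F(t)\bigr).
\]
\end{lemma}

\begin{proof}
Let $V=(y^2+F^2)^{p/2}$. As $|y|/F\to\infty$, we have $\G_fV/V\to\Theta(p)=-4p\gamma_p$, uniformly for $|f|\le F$. Since $F$ is nonincreasing, scaling gives
\[
(\partial_t+\G_f)V\le-2p\gamma_pV+CF^p .
\]
Apply It\^o's formula, localization and Fatou's lemma, and use $F(t')\le e^{\gamma_p(t-t')}F(t)$ for $t'\le t$.
\end{proof}

Until the end of Section~\ref{sec:real} we fix $p=\max\{\kappa-\frac12,\frac{\kappa+1}{2}\}$ and $\gamma=\gamma_p$. Thus $1<p<\kappa$ and $p\ge q+\frac12$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put
\[
\Phi_F(y)=\chi(y/F)\,y^\kappa,\qquad c_\kappa=\kappa q^q/\Gamma(\kappa).
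\]
For $y\ge2F$ we have $\G_f\Phi_F=\kappa(f^2y^{\kappa-2}-2fy^{\kappa-1})$, which grows only like $y^q$. Its expectation is the rate at which the right tail is fed. We first compute this rate when $f$ varies slowly.

\begin{lemma}[Flux into the tail]\label{lem:flux}
Given $F_0\ge1$ and $C_0,\varepsilon'>0$, there are $T_0,\delta'>0$ with the following property. If $\|Z_{t-T_0}\|_p\le C_0$, $|f(t)|\le2F_0$, and $|f-f(t)|\le\delta'$ on $[t-T_0,t]$, then
\[
\bigl|\E\,\G_{f(t)}\Phi_{F_0}(Z_t)-c_\kappa f(t)_-^\kappa\bigr|\le\varepsilon' .
\]
\end{lemma}

\begin{proof}
Put $v=f(t)$. For constant $f=v$, equation \eqref{Z} has a stationary solution $\bar Z$. If $v=0$, then $\bar Z=0$. Otherwise $\bar Z$ has the density
\[
\pi(y)=\frac{(q|v|)^\kappa}{\Gamma(\kappa)}\,|y-v|^{-1-\kappa}e^{-q|v|/|y-v|}\qquad\text{on }\{v(y-v)<0\},
\]
because this density satisfies $((y-v)^2\pi)'=-qy\pi$. The same identity gives
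\[
\pi\,\G_v\Phi_{F_0}=q^{-1}\bigl((y-v)^2\pi\,\Phi_{F_0}'\bigr)' ,
\]
and integration yields $\E\,\G_v\Phi_{F_0}(\bar Z)=c_\kappa v_-^\kappa$ in all cases.

Run $\bar Z$ on $[t-T_0,t]$ with the same noise as $Z$. The difference solves \eqref{Z} with $f-v$ in place of $f$. By Lemma~\ref{lem:mom}, $\|Z_t-\bar Z_t\|_p\le C(e^{-\gamma T_0}+\delta')$. The functions $\G_v\Phi_{F_0}$, $|v|\le2F_0$, are locally equi-Lipschitz and bounded by $C(1+|y|)^q$. Since $q<p$, the claim follows by uniform integrability.
\end{proof}

We next show that a weight placed far away records the history of this flux. Fix $\varepsilon>0$, $R\ge2$, $F_0\ge1$, and a smooth $g\ge0$ on $[0,\infty)$ with $|g|+|g'|+|g''|\le Ce^{-\varepsilon\tau}$. Put $\mu=\kappa/q$. For large $\Lambda$ define
\begin{equation}\label{omg}
\omega_g(x)=\frac1\Lambda\,\chi\Bigl(\frac{x}{R\Lambda}\Bigr)\,x^q\,g\Bigl(\frac{\log x}{\mu\Lambda}\Bigr).
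\end{equation}
Let $p_0=\min\{p,2\}$ and $2\theta=\min\{\frac12,\frac1\kappa,(1-\frac1\kappa)(p_0-1)\}$. Set
\[
s_\Lambda=\Lambda^{1/\kappa},\qquad T=\log^2\Lambda,\qquad S(t)=1+s_\Lambda e^{-\gamma t},\qquad F(t)=F_0+\Lambda^{-\theta}s_\Lambda e^{-\gamma t}.
\]

\begin{proposition}[Memory of the tail]\label{prop:mem}
Let $Z_0=s_\Lambda\xi$, where $\xi$ has finite moments of all orders, and put $Q=1+\E|\xi|^\kappa$. Suppose that
\begin{equation}\label{boot}
|f(t)|\le F(t),\qquad |z(t)|\le(R-1)\Lambda\qquad\text{on }[0,t_*].
\end{equation}
The following statements hold for large $\Lambda$, uniformly in $f$, $z$, $t_*$ and $t\le t_*$.
\begin{enumerate}[(i)]
\item With $C$ independent of $\xi$,
\[
\E|Z_t|^p\le CQS(t)^p,\qquad \E\,\omega_g(z+Z_t)\le CQ\Lambda^{-1/2},\qquad 0\le\E[Z_t\,\omega_g(z+Z_t)]\le CQ .
\]
For $t\le2T$, the constant in the last bound can be chosen independently of $F_0$.
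\item Let $\xi$ range over bounded multiples of a fixed random variable, and put
\[
J(t)=\E\bigl[(\partial_t+\G_f)\Phi_{F(t)}(Z_t)\bigr].
\]
Then $\int_0^{\min\{2T,t_*\}}|J|=o(\Lambda)$. For $t\ge T$ we have $|J(t)|\le C$, $J(t)=\E\,\G_{f(t)}\Phi_{F_0}(Z_t)+o(1)$, and
\begin{equation}\label{mem}
\E[Z_t\,\omega_g(z+Z_t)]=\E\xi_+^\kappa\;g\Bigl(\frac t\Lambda\Bigr)+\frac1\Lambda\int_0^tg\Bigl(\frac{t-t'}{\Lambda}\Bigr)J(t')\,dt'+o(1).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first bound is Lemma~\ref{lem:mom}. In particular $\E|Z_t|^p\le CQ\Lambda$. On the support of $\omega_g(z+\cdot)$ we have $y\ge\Lambda$ and $z+y\le Ry$. Hence $\omega_g(z+y)\le C\Lambda^{q-p-1}|y|^p$, which gives the second bound.

For the third, put $\kappa'=\kappa-\varepsilon/(\mu\Lambda)$ and $\Phi^*(t,y)=\chi(y/F(t))y^{\kappa'}$. Then $y\,\omega_g(z+y)\le C\Phi^*/\Lambda$, with $C$ independent of $F_0$. Since $\Theta(\kappa')\le-\varepsilon/(2\Lambda)$ and $|F'|\le F$,
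\[
(\partial_t+\G_f)\Phi^*\le-\frac{\varepsilon}{2\Lambda}\Phi^*+CF|y|^q .
\]
Therefore
\begin{equation}\label{Phistar}
\frac1\Lambda\,\E\Phi^*(t,Z_t)\le\E|\xi|^\kappa+\frac{CQ}{\Lambda}\int_0^te^{-\frac{\varepsilon(t-t')}{2\Lambda}}F(t')S(t')^q\,dt' .
\end{equation}
We have $FS^q\le C$ for $t'\ge T$, and $FS^q\le C\Lambda^{1-\theta}$ for all $t'$. So the last term is $O(Q)$ for all $t$, and $o(1)Q$ for $t\le2T$. This proves (i).

(ii) Write $\Phi=\Phi_{F(t')}$ and $H=(\partial_{t'}+\G_f)\Phi$. Then $|H|\le CFy^q1_{\{y\ge F\}}$, so $|J|\le CFS^q$. For $t\ge T$ we have $F(t)-F_0=o(1)$ and $F'(t)=o(1)$. These facts give the statements about $J$.

Now fix $t$ and put
\[
U(t',y)=\Phi(y)\,g\Bigl(\frac{\log y}{\mu\Lambda}+\frac{t-t'}{\Lambda}\Bigr).
\]
A direct computation gives $(\partial_{t'}+\G_f)U=gH+\Lambda^{-1}g'H_1+\Lambda^{-2}g''H_2$, where
\[
H_1=-\Phi+\frac1\mu\Bigl[-\Phi+\frac{(y-f)^2}{q}\Bigl(\frac{2\Phi'}{y}-\frac{\Phi}{y^2}\Bigr)\Bigr],\qquad H_2=\frac{(y-f)^2\Phi}{q\mu^2y^2}\le C\Phi .
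\]
The coefficient of $y^\kappa$ in $H_1$ is $-1+\mu^{-1}(-1+(2\kappa-1)/q)=0$. Hence $|H_1|\le CFy^q1_{\{y\ge F\}}$. In the term $gH$ we replace the argument of $g$ by $(t-t')/\Lambda$, and we use $y^q(1+\log y)\le Cy^p$ for $y\ge1$. It\^o's formula then shows that
\[
\frac1\Lambda\Bigl(\E U(t,Z_t)-\E U(0,Z_0)-\int_0^tg\Bigl(\frac{t-t'}{\Lambda}\Bigr)J(t')\,dt'\Bigr)
\]
is bounded in absolute value by
\[
\frac{C}{\Lambda^2}\int_0^te^{-\frac{\varepsilon(t-t')}{\Lambda}}\Bigl(FS^p+\frac1\Lambda\E\Phi^*(t',Z_{t'})\Bigr)dt'\le\frac C\Lambda+\frac{CTs_\Lambda}{\Lambda}=o(1).
\]
Since $F(0)=o(s_\Lambda)$, dominated convergence gives $\Lambda^{-1}\E U(0,Z_0)=\E\xi_+^\kappa\,g(t/\Lambda)+o(1)$.

Finally,
\[
\bigl|y\,\omega_g(z+y)-\Lambda^{-1}U(t,y)\bigr|\le C\Lambda^{-1}|y|^\kappa\min\{1,\Lambda/|y|\}\le C\Lambda^{q-p}|y|^p .
\]
For $y\le3R\Lambda$ this follows by bounding the two terms separately, and for $y>3R\Lambda$ it follows from the mean value theorem. For $t\ge T$ the expectation of the right side is $O(\Lambda^{-1/2})$. This proves \eqref{mem}.
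\end{proof}

\section{The reduced delay equation}\label{sec:delay}

In Section~\ref{sec:real} the rescaled mean of each coordinate will satisfy
\begin{equation}\label{delay}
\begin{gathered}
|w(\zeta)\zeta'-A+D|\le\delta_0,\\
A(\tau)=\varepsilon K_+\Bigl(M_+e^{-\varepsilon\tau}+\int_0^\tau e^{-\varepsilon(\tau-v)}\zeta'(v)_-^\kappa\,dv\Bigr),\\
D(\tau)=M_-k(\tau)+\int_0^\tau k(\tau-v)\,\zeta'(v)_+^\kappa\,dv .
\end{gathered}
\end{equation}
The term $A$ is a slowly decaying push to the right, which is recharged by motion to the left. The term $D$ is a delayed kick to the left, which is triggered by motion to the right. We fix $K_-=500$ and $K_+=(3/2)^qK_-$. For $\varrho,\vartheta\in[0,1]$ we set
\begin{equation}\label{Mpm}
M_+=\frac{1+h\vartheta/10}{\varepsilon(K_+-\varrho K_-)},\qquad M_-=\varrho M_+ .
\end{equation}

\begin{proposition}\label{prop:delay}
Let $\varphi$ and $\eta$ be as in Theorem~\ref{thm:maps}. There exist $h,\varepsilon,\delta_0\in(0,1)$, $B>0$, $\zeta_0\in\R$, a nonnegative $k\in C_c^\infty((0,\infty))$, a smooth positive function $w$ that is constant outside a compact set, and a nonconstant affine function $a$, such that the following holds for all $\varrho,\vartheta\in[0,1]$.

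Every $\zeta\in C^1([0,\tau_*))$ satisfying \eqref{delay} and $|\zeta(0)-\zeta_0|\le\delta_0$ obeys $|\zeta|+|\zeta'|\le B$. If $\tau_*=\infty$, then $a(\zeta)$ is uniformly within $\eta$ of a zigzag satisfying \eqref{orbit}.
\end{proposition}

\begin{proof}
Put $I=[-\frac14,\frac54]$. By approximation on $I$ we may assume that $\varphi$ is smooth. We will choose a smooth positive function $b$, constant outside a compact set, and define
\[
\zeta=\int_0^ub^{1/\kappa},\qquad w(\zeta)=b(u)^{-1/\kappa}.
\]
Then $w(\zeta)\zeta'=u'$ and $(\zeta')^\kappa_\pm=b(u)(u')_\pm^\kappa=:j_\pm$. So \eqref{delay} becomes an inequality for $u$. In Steps 1--4 we study it with a compactly supported function $b_0$ in place of $b$, and with tolerance $h^2$. Constants depend on $\varphi$ and $q$, but not on the small parameter $h$. All estimates are understood to hold up to time $\tau_*$.

\medskip\noindent\textbf{Step 1: the coefficients.}
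Put $\alpha_1=K_--2^{-q}K_+$ and $\alpha_2=(1-2^{-q})K_+$, so that $0<\alpha_1<\alpha_2$. For $x\in I$ define
\begin{equation}\label{N}
N(x)=C_1+C_2x,\qquad N(x-2)=\frac{\alpha_1N(x)+\varphi(x)-x}{\alpha_2}.
\end{equation}
Choose $C_2$ so large that $N'>0$ on $I-2$. Then choose $C_1$ so large that $C_2<N(-\frac94)$ and $N(-\frac34)<N(-\frac14)$. Now $N$ extends to a smooth nondecreasing function with $N=0$ on $(-\infty,-5]$, whose derivative $\nu$ is supported in $[-5,2]$ and satisfies $\nu\ge C_2$ on $[-4,-3]$.

Let $\varepsilon=h^{2\kappa}$. Let $b_1\ge0$ be smooth and supported in $[0,h^2]$, with integral one. Set
\[
b_2(u)=\frac{1}{10\varepsilon}\,\nu\Bigl(\frac{u-10}{h}\Bigr),\qquad b_0=b_1+b_2 .
\]
Let $k$ be smooth, supported in $[10,14]$ and nondecreasing on $[0,13]$, with $0\le k\le400$, $\int k=K_-$, and
\[
k=\tfrac32\ \text{on }[10+h^2,10+4h],\qquad k=2\ \text{on }[10+4h+h^2,11],\qquad k=200\ \text{on }[12,13].
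\]

\medskip\noindent\textbf{Step 2: one excursion.}
Call $\tau_0\ge14$ a \emph{renewal time with state} $x\in I$ if
\[
u(\tau_0)=0,\qquad u\le0\ \text{on }[\tau_0-14,\tau_0],\qquad A(\tau_0)=1+hx/10 .
\]
Shift time so that $\tau_0=0$. Since $b_0$ vanishes on $(-\infty,0]$, the past does not contribute to $D$. Recall that $A'=-\varepsilon A+\varepsilon K_+j_-$.

On $[0,10]$ we have $D=0$. Hence $u'>0$, $j_-=0$, and $u'=1+hx/10+O(h^2)$. In particular
\[
u(10)=10+hx+O(h^2).
\]
The support of $b_1$ is crossed during $[0,2h^2]$, and this crossing contributes $1+O(h)$ to $\int j_+$. The support of $b_2$ is not reached before time $9$, so it does not affect $D$ before time $19$. By the monotonicity of $k$,
\begin{equation}\label{Dbound}
(1-Ch)\,k(\tau-2h^2)\le D(\tau)\le(1+Ch)\,k(\tau)\qquad\text{on }[10,13].
\end{equation}

As long as $|A-1|\le\frac14$ and $\tau\le13$, it follows that $|u'|\le C$, and that $u'\le-\frac15$ for $\tau\ge10+3h^2$. Using $u$ as the integration variable on the decreasing part, we get
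\[
\varepsilon\int j_-\le Ch^2+C\varepsilon\int b_0\le Ch .
\]
Therefore $A=1+O(h)$ on all of $[0,13]$. From \eqref{Dbound} we also obtain $u(13)\le-150$.

To describe the top of the excursion, put $y(s)=(u(10+hs)-10)/h$ and
\[
Y(s)=\begin{cases}x+s,&s\le0,\\ x-s/2,&0\le s\le4,\\ x+2-s,&s\ge4.\end{cases}
\]
By \eqref{Dbound}, for $|s|\le10$ we have $y'=Y'+O(h)$ outside two intervals of length $O(h)$, on which $y'$ is bounded. Hence $y=Y+O(h)$. The support of $b_2$ is met only for $|s|\le10$. The support of $b_1$ contributes $O(\varepsilon)$ to $\varepsilon\int j_\pm$. It follows that
\begin{equation}\label{jpm}
\begin{aligned}
\frac{10\varepsilon}{h}\int_0^{13}j_+&=N(x)+O(h),\\
\frac{10\varepsilon}{h}\int_0^{13}j_-&=2^{-q}\bigl(N(x)-N(x-2)\bigr)+N(x-2)+O(h).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: the return map.}
After time $13$, and as long as $u<0$, we have $j_\pm=0$ and $u'\le2$. So $u<0$ on $[13,50]$. Since $j_+=0$ from time $11$ on, $D$ vanishes from time $25$ on. By \eqref{jpm}, $D\le Ch/\varepsilon$ and $u(25)\ge-Ch/\varepsilon$. Afterwards $u'\ge\frac12$ as long as $A\ge\frac34$, and $A$ decays at rate $\varepsilon$. Thus $u$ returns to zero at a time $\tau_1\le Ch/\varepsilon$, and $A=1+O(h)$ until then.

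Integrating the inequality for $u'$ over $[0,\tau_1]$ gives
\[
\int_0^{\tau_1}A=K_-\int_0^{13}j_++O(h^2\tau_1).
\]
Consequently
\[
A(\tau_1)-A(0)=\varepsilon K_+\int_0^{13}j_--\varepsilon K_-\int_0^{13}j_++O(h^3).
\]
By \eqref{jpm} and \eqref{N}, we have $A(\tau_1)=1+hx'/10$ with
\begin{equation}\label{return}
x'=x-\alpha_1N(x)+\alpha_2N(x-2)+O(h)=\varphi(x)+O(h).
\end{equation}
So $x'\in I$, and $\tau_1$ is again a renewal time.

\medskip\noindent\textbf{Step 4: the first renewal.}
Put $\bar A=2K_+/(K_+-K_-)$, so that $1\le A(0)\le\bar A$. Let $u_0=-14(\bar A+1)-2$ and suppose that $|u(0)-u_0|\le1$. Until the first zero of $u$ we have $A=A(0)e^{-\varepsilon\tau}$, $D=M_-k$ and $u'\le\bar A+1$. Hence $u<0$ on $[0,14]$. For $\tau\ge14$ up to the first zero, \eqref{Mpm} gives
\[
\varepsilon u(\tau)=\varepsilon u(0)+1+h\vartheta/10-A(\tau)+O(\varepsilon h^2\tau).
\]
The right side becomes positive before $A$ has decayed to $\frac12$. So the first zero occurs at a time $O(1/\varepsilon)$, and it is a renewal time with state $x_0=\vartheta+O(h)$.

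By induction there is a sequence of renewal times with gaps at most $C/\varepsilon$, whose states satisfy \eqref{return}. At all times $|u|+|u'|\le B_0:=C/\varepsilon$.

\medskip\noindent\textbf{Step 5: conclusion.}
Let $b=b_0+b_\infty$, where the constant $b_\infty>0$ satisfies
\[
(K_++K_-)\,b_\infty(B_0+1)^\kappa\le h^2/2 .
\]
Let $\zeta_0$ correspond to $u_0$. Choose $\delta_0\le h^2/2$ so small that $|\zeta(0)-\zeta_0|\le\delta_0$ implies $|u(0)-u_0|\le1$. As long as $|u'|\le B_0+1$, replacing $b$ by $b_0$ changes $A-D$ by at most $h^2/2$, and at $\tau=0$ it changes nothing. By continuity, Steps 2--4 apply on the whole interval. This gives the bound on $|\zeta|+|\zeta'|$.

Put $c_1=\int_{-5}^0(\nu/10)^{1/\kappa}$ and $c_2=(C_2/10)^{1/\kappa}$, so that $c_1\ge c_2$. Let $a(\zeta)=(h\zeta-c_1)/c_2$. The contributions of $b_1$ and $b_\infty$ to $\zeta$ are $O(1)$, and $h\varepsilon^{-1/\kappa}=h^{-1}$. Hence, writing $u=10+hy$,
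\[
a(\zeta)=\frac1{c_2}\Bigl(\int_{-\infty}^y(\nu/10)^{1/\kappa}-c_1\Bigr)+O(h).
\]
This equals $y+O(h)$ for $y\in I$, and $-c_1/c_2+O(h)$ for $u\le0$. By Step 2, $a(\zeta)$ is within $O(h)$ of a zigzag whose peaks are the states at the renewal times. Taking $h$ small completes the proof.
\end{proof}

\section{Realization of interval maps and chaos}\label{sec:real}

We now choose the objective so that Proposition~\ref{prop:mem} produces the system \eqref{delay}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:maps}.}
Apply Proposition~\ref{prop:delay} with $\eta/2$. Put $R=B+2$ and
\[
g_+(\tau)=\varepsilon K_+e^{-\varepsilon\tau}/c_\kappa,\qquad g_-=k/c_\kappa .
\]
The constant $F_0\ge B+1$ is fixed below, and then $\Lambda$ is taken large.

\medskip\noindent\textbf{The initial law.}
Let $\bar X$ have law $\bar\rho$. For each $i$, choose a nonzero multiple $\xi^i$ of $\bar X^i-\E\bar X^i$ such that
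\begin{equation}\label{xi}
\E(\xi^i)_\pm^\kappa=c_\kappa M_\pm ,
\end{equation}
where $M_\pm$ is given by \eqref{Mpm} with $\vartheta=\frac12$ and some $\varrho=\varrho_i\in(0,1]$. This is possible because the sign of the multiple is free. After an affine change of each coordinate, $\bar\rho$ is the law of
\[
X_0=\Lambda\zeta_0\one+s_\Lambda\xi,\qquad \one=(1,\dots,1).
\]
Multiplying $\xi$ by $\bigl((1+h\vartheta/10)/(1+h/20)\bigr)^{1/\kappa}$ defines $\bar\rho^{\,\vartheta}$, and then \eqref{xi} holds for every $\vartheta$.

Given a continuous curve $m$, let $X$ solve \eqref{sde} with initial law $\bar\rho^{\,\vartheta}$. Define $z,f,Z$ componentwise as in Section~\ref{sec:lin}. We call $m$ \emph{admissible on $[0,t_*]$} if \eqref{boot} holds in every coordinate.

\medskip\noindent\textbf{The objective.}
With $\omega_{g_\pm}$ as in \eqref{omg}, define
\[
\omega(x)=w(x/\Lambda)+\omega_{g_+}(x)+\omega_{g_-}(-x),\qquad W(x)=\prod_{i=1}^d\omega(x_i).
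\]
The function $W$ is smooth and bounded below by a positive constant. Moreover $(1+|x|)W\le C_\Lambda\prod_i(1+|x_i|)^{\kappa'}$, where $\kappa'=\kappa-\varepsilon/(\mu\Lambda)$. Given $X_0$, the coordinates of $X$ are independent. Apply Lemma~\ref{lem:mom} conditionally on $X_0$, with an exponent in $(\kappa',\kappa)$. It shows that the variables $(1+|X_t|)W(X_t)$ are uniformly integrable over all $\vartheta$, all admissible $m$, and all $t\le t_*$.

So there is $\varsigma>0$ such that replacing $W$ by $W_\varsigma=We^{-\varsigma|x|^2}$ changes the weighted mean of $X_t$ by at most $1/(2\Lambda)$. The functions $W_\varsigma$ and $xW_\varsigma$ are bounded and Lipschitz, and $\E W_\varsigma(X_t)$ is bounded below. By \eqref{contr} there is $\delta>0$ with the following property. Changing $W_\varsigma$ by at most $2\delta$ in the norm of \eqref{nbhd}, and the initial law by at most $\delta$ in $W_1$, changes the weighted mean at time $t$ by at most $1/(2\Lambda)$. Here the curve $m$ is kept fixed.

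Let $x_*$ be a global minimizer of $-\log\omega(x)+\varsigma x^2$ on $\R$, and put
\[
\bar L(x)=\frac1\beta\sum_{i=1}^d\bigl(-\log\omega(x_i)+\varsigma x_i^2+\varsigma'(x_i-x_*)^2\bigr).
\]
We choose $\varsigma'>0$ so small that $e^{-\beta\bar L}$ is within $\delta$ of $W_\varsigma$. The point $x_*\one$ is the unique global minimizer of $\bar L$, and it is nondegenerate. Since $\omega'/\omega$ is bounded and $\log\omega$ grows at most logarithmically, Assumption~\ref{ass} holds with $\ell=2$.

From now on, $m$ is the consensus point of a solution with data satisfying \eqref{nbhd}. At $t=0$, and as long as $m$ is admissible, our choices give
\begin{equation}\label{approx}
\Bigl|f(t)-\frac{\E[Z_tW(X_t)]}{\E W(X_t)}\Bigr|\le\frac1\Lambda .
\end{equation}

\medskip\noindent\textbf{Decoupling of the coordinates.}
Put $w_i=w(z_i/\Lambda)$ and $Q=1+|\xi|^\kappa$. We use Proposition~\ref{prop:mem}(i) conditionally on $X_0$, for both $(Z^i,f_i,z_i)$ and $(-Z^i,-f_i,-z_i)$. Since $w$ is Lipschitz,
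\[
\E[\omega(X^i)\mid X_0]=w_i+O(Q\Lambda^{-2\theta}).
\]
Since $w$ is also bounded, $|Z^i|\,|w(X^i/\Lambda)-w_i|\le C\Lambda^{1-p_0}|Z^i|^{p_0}$. Therefore
\[
\E[Z^i\omega(X^i)\mid X_0]=w_is_\Lambda\xi^ie^{-t}+\E\bigl[Z^i\bigl(\omega_{g_+}(X^i)+\omega_{g_-}(-X^i)\bigr)\,\big|\,X_0\bigr]+O(Q\Lambda^{-2\theta}S),
\]
and the second term on the right is $O(Q)$. Multiply these expressions, using conditional independence, and take expectations. Since $\E\xi^i=0$ and $Q$ has all moments, \eqref{approx} becomes
\begin{equation}\label{scalar}
w_if_i=\E[Z^i\omega_{g_+}(X^i)]-\E[(-Z^i)\,\omega_{g_-}(-X^i)]+O(\Lambda^{-2\theta}S(t)).
\end{equation}
The coordinates can now be treated separately, and we drop the index $i$.

\medskip\noindent\textbf{The initial layer.}
For $t\le2T$, Proposition~\ref{prop:mem}(i) and \eqref{scalar} give
\[
|f(t)|\le C_3+C\Lambda^{-2\theta}S(t),
\]
with $C_3$ independent of $F_0$. At $t=0$ this bound requires no assumption on $m$. Fix $F_0\ge\max\{B,C_3\}+1$. For large $\Lambda$ we get $|f|<F$ and $z/\Lambda=\zeta_0+o(1)$. By continuity, $m$ is admissible on $[0,2T]$.

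\medskip\noindent\textbf{Later times.}
Suppose that $m$ is admissible on $[0,t_*]$, with $t_*\ge2T$. Let $J_+$ and $J_-$ be the fluxes of $Z$ and $-Z$. By \eqref{scalar}, \eqref{mem} and \eqref{xi}, for $T\le t\le t_*$ we have
\begin{equation}\label{slow}
w(z/\Lambda)f=\sum_\pm\pm\Bigl(c_\kappa M_\pm g_\pm\Bigl(\frac t\Lambda\Bigr)+\frac1\Lambda\int_0^tg_\pm\Bigl(\frac{t-t'}{\Lambda}\Bigr)J_\pm(t')\,dt'\Bigr)+o(1).
\end{equation}
The sum is bounded. Both the sum and $w(z/\Lambda)$ are Lipschitz on $[T,t_*]$ with constant $O(1/\Lambda)$. Hence $f$ varies by $o(1)$ on time intervals of bounded length. Lemma~\ref{lem:flux} and Proposition~\ref{prop:mem}(ii) then give
\[
J_\pm(t)=c_\kappa f(t)_\mp^\kappa+o(1)\qquad\text{for }2T\le t\le t_* .
\]

Put $\zeta(\tau)=z(2T+\Lambda\tau)/\Lambda$, so that $\zeta'=f$. The interval $[0,2T]$ contributes $o(1)$ to the integrals in \eqref{slow}, and $g_\pm$ are integrable. So for large $\Lambda$, independently of $t_*$, the function $\zeta$ satisfies \eqref{delay} and $|\zeta(0)-\zeta_0|\le\delta_0$. Proposition~\ref{prop:delay} gives $|f|\le B<F_0$ and $|z|\le B\Lambda<(R-1)\Lambda$. By continuity, $m$ is admissible for all time.

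Finally, $m/\Lambda=z/\Lambda+o(1)$ uniformly on $[0,\infty)$, because $|f|\le F=o(\Lambda)$. So Proposition~\ref{prop:delay} gives the conclusion with $a_i(x)=a(x/\Lambda)$, once the zigzag is extended by a constant over $[0,2T]$. Returning to the original coordinates changes $a_i$ by an affine substitution and $\delta$ by a positive factor. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:chaos}.}
Take $\eta=1/100$. Let $\varphi$ be $5$-Lipschitz, with $\varphi(\frac15)=\varphi(\frac45)=0$ and $\varphi(\frac25)=\varphi(\frac35)=1$.

Each interval $[t_n,t_{n+1}]$ of the zigzag contains exactly one excursion. This remains true after a small uniform perturbation of $m$. Since $m$ depends continuously on $\vartheta$, locally uniformly in time, each $\hat x_n$ is a continuous function of $\vartheta$. Also $|\hat x_n-x_n|\le\eta$, so \eqref{orbit} gives
\[
|\hat x_0-\vartheta|\le2\eta,\qquad |\hat x_{n+1}-\varphi(\hat x_n)|\le7\eta .
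\]

Suppose that $\hat x_n$ takes values below $\frac1{10}$ and above $\frac9{10}$ on a compact interval $P_n\subset[0,1]$. This holds for $n=0$ with $P_0=[0,1]$. Then $\hat x_n$ maps some compact subinterval $P_{n+1}$ onto $I_{s_n}$. On $P_{n+1}$ the function $\hat x_{n+1}$ again takes values below $\frac1{10}$ and above $\frac9{10}$. Any $\vartheta\in\bigcap_nP_n$ has the required property. \qed

\section{Existence of periodic solutions}\label{sec:per}

We keep $\lambda=1$ and the notation $\kappa,q,\Theta,G$. Other symbols are defined anew. We write $\T=\R/2\pi\mathbb Z$, and $[f]_n$ for the $n$-th Fourier coefficient of a function on $\T$.

\subsection{Tail expansion}

Let $g\in C^1(\T)$, $\Omega>0$ and $m(t)=g(\Omega t)$. Then \eqref{sde}, in one coordinate, has a solution with periodic law. At phase $\theta=\Omega t$, the difference $X-m$ has the law of
\begin{equation}\label{Y}
Y_\theta=-\Omega\int_0^\infty G_u\,g'(\theta-\Omega u)\,du .
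\end{equation}
By Minkowski's inequality, $\|Y_\theta\|_p\le C_p\Omega\|g'\|_\infty$ for $1\le p<\kappa$.

If $g$ is not constant, then $Y_\theta$ has no atoms and is unbounded above. To see this, choose a smooth bump $\psi\ge0$ supported where $g'(\theta-\Omega\,\cdot)<0$. Write $B=B^\perp+\mathsf N\psi$, with $\mathsf N$ a Gaussian variable independent of $B^\perp$. Then $Y_\theta$ is a strictly increasing and unbounded function of $\mathsf N$.

The equation $\Theta(s)=in\Omega$ has the roots $\kappa_n$ and $\kappa-\kappa_n$, where
\[
\kappa_n(\Omega)=\frac\kappa2+\sqrt{\frac{\kappa^2}{4}+inq\Omega}.
\]
We have $\kappa_0=\kappa$. The imaginary part of $\kappa_n$ is strictly increasing in $n$. The real part increases to infinity with $|n|$, and has positive derivative in $\Omega$ when $n\neq0$. In the present units $\Omega_*=(\kappa+2)\sqrt{\kappa+1}/q$, and a direct computation gives
\begin{equation}\label{crit}
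\kappa_1(\Omega_*)=\kappa+1+i\sqrt{\kappa+1}.
\end{equation}
Fix $0<\eta<\min\{\frac18,\frac q2\}$ and a compact interval $\mathcal I$ around $\Omega_*$ on which
\[
|\re\kappa_1-\kappa-1|<\eta,\qquad \re\kappa_2>\kappa+1+3\eta .
\]
Put $\Theta_1=\Theta(\kappa+1)>0$ and $M(\theta,s)=\E(Y_\theta)_+^s$ for $0<\re s<\kappa$.

\begin{lemma}[Tail expansion]\label{lem:tail}
The function $M(\theta,\cdot)$ extends meromorphically to $\re s>0$, with poles only at the points $\kappa_n+l$, $l=0,1,\dots$. Its residue at $\kappa_n$ is $-C_ne^{in\theta}$, where
\begin{equation}\label{Cn}
C_n=C_n(g,\Omega)=-\frac{\kappa_n\Omega}{\Theta'(\kappa_n)}\,\bigl[g'M(\cdot,\kappa_n-1)\bigr]_n .
\end{equation}
Now let $\Omega\in\mathcal I$, and let $g$ range over a bounded subset of $C^1(\T)$. Then $C_0$ and $C_1$ are continuous in $\Omega$ and uniformly H\"older continuous in $g$. On $(0,\infty)$ the law of $Y_\theta$ has a density $p$, smooth in $y$, and for $y\ge1$
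\begin{equation}\label{exp}
p(\theta,y)=y^{-1-\kappa}\Bigl(C_0\Bigl(1+\frac{R(\theta)}{y}\Bigr)+2\re\bigl(C_1e^{i\theta}y^{\kappa-\kappa_1}\bigr)+O(y^{-1-2\eta})\Bigr).
\end{equation}
Here $R$ is the periodic solution of $\Omega R'=\Theta_1R-(\kappa+1)\Omega g'$. The remainder obeys the same bound after applying $\partial_\theta^{l}(y\partial_y)^{l'}$ with $l\le1$ and $l'\le2$.
\end{lemma}

\begin{proof}
The process $Y=X-m$ solves $dY=-(Y+m')\,dt+\sigma Y\,dB$. Apply It\^o's formula to smooth truncations of $y_+^s$. For $1<\re s<\kappa$ this gives
\begin{equation}\label{rec}
\Omega\,\partial_\theta M(\theta,s)=\Theta(s)M(\theta,s)-s\,\Omega g'(\theta)\,M(\theta,s-1).
\end{equation}
With $T=2\pi/\Omega$, periodicity yields
\begin{equation}\label{duh}
M(\theta,s)=\frac{-s\,\Omega}{1-e^{\Theta(s)T}}\int_0^Te^{\Theta(s)u}\,g'(\theta-\Omega u)\,M(\theta-\Omega u,s-1)\,du .
\end{equation}
This formula continues $M$ strip by strip. The denominator vanishes in $\re s>1$ exactly at the points $\kappa_n$, where $M(\cdot,s-1)$ is regular. This gives the location of the poles and \eqref{Cn}. Taking residues in \eqref{rec} shows that the residue at $\kappa+1$ is $-C_0R$.

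For $0<\re s<\kappa$ and $0<\alpha\le\min\{1,\re s\}$ we have
\[
|y_+^s-\tilde y_+^s|\le C|y-\tilde y|^\alpha(|y|+|\tilde y|)^{\re s-\alpha}.
\]
By \eqref{Y}, $M(\cdot,s)$ is therefore continuous in $\Omega$ and H\"older continuous in $g$. We use this at $s=\kappa-1$ and at $s=\kappa_1-2$. Together with \eqref{duh} and \eqref{Cn}, it gives the continuity statements.

For bounded $\re s$ and large $|\im s|$ we have $\re\Theta(s)\le-c|s|^2$. So each application of \eqref{duh} gains a factor $C/|s|$. On the line $\re s=n_0$, with $n_0$ an integer, it follows that $M=O(|s|^{1-n_0})$ for large $|\im s|$. By \eqref{rec}, $\partial_\theta M=O(|s|^{3-n_0})$ there.

Take $n_0>\kappa+10$, and let $H$ exceed $|\im s|$ for all poles with $\re s\le n_0$. Let $\Gamma$ be the upward contour that follows $\re s=\kappa+1+2\eta$ for $|\im s|\le H$ and $\re s=n_0$ for $|\im s|\ge H$, with two horizontal joining segments. For $\psi\in C_c^\infty((0,\infty))$, Mellin inversion gives
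\[
\E\psi(Y_\theta)=\frac1{2\pi i}\int_{\re s=1}M(\theta,s)\int_0^\infty\psi(y)y^{-s-1}\,dy\,ds .
\]
Move the line of integration to $\Gamma$. The only poles crossed are $\kappa$, $\kappa_{\pm1}$ and $\kappa+1$. Their residues give the explicit terms in \eqref{exp}, and the remaining part of the density is $\frac1{2\pi i}\int_\Gamma M(\theta,s)y^{-s-1}ds$. This integral has the stated bounds. Smoothness follows because $n_0$ is arbitrary.
\end{proof}

The left tail is obtained by replacing $g$ with $-g$. We write $C_n^\pm=C_n(\pm g,\Omega)$. For $g=\cos$, a shift by half a period gives $C_n^-=(-1)^nC_n^+$.

\subsection{The leading coefficients}

We do not know whether $C_1(\cos,\Omega_*)$ is nonzero for every $\kappa$. The next lemma shows that it vanishes at most to finite order, which will suffice.

\begin{lemma}\label{lem:coef}
Let $g=\cos$. Then $C_0(\Omega)>0$ on $\mathcal I$. The function $C_1(\Omega)$ is real-analytic on $(0,\infty)$ and nonzero for small $\Omega$.
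\end{lemma}

\begin{proof}
\textbf{Positivity of $C_0$.} Let $\rho$ be the density of $X$ on $x>1$. Put $Q(x)=[(x-g)^2\rho]_0$. Averaging the Fokker--Planck equation in time shows that $q^{-1}Q'+[(x-g)\rho]_0$ is constant. By \eqref{exp} this constant is zero. Since $x-g\ge x-1$, we get $Q'\ge-qQ/(x-1)$. So $(x-1)^qQ$ is nondecreasing. It is positive somewhere, because $Y_\theta$ is unbounded above, and its limit is $C_0$.

\medskip\noindent\textbf{Small frequencies.} As $\Omega\to0$, we have $\kappa_1\to\kappa$ and $Y_\theta/\Omega\to\sin\theta\int_0^\infty G_u\,du$ in $L^p$ for $p<\kappa$. By \eqref{Cn},
\[
\Omega^{-\kappa_1}C_1\longrightarrow\frac{\kappa}{\Theta'(\kappa)}\,\E\Bigl(\int_0^\infty G_u\,du\Bigr)^q\,\bigl[(\sin)_+^\kappa\bigr]_1\ne0 .
\]

\medskip\noindent\textbf{Analyticity of the characteristic function.} For $\xi>0$ put $\Psi(\theta,\xi)=\E e^{i\xi Y_\theta}$. In the sense of distributions,
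\begin{equation}\label{four}
\mathcal A_\Omega\Psi=0,\qquad \mathcal A_\Omega:=\partial_\theta+i\xi g'-\Omega^{-1}\Theta(\xi\partial_\xi).
\end{equation}
Let $P=\sum_{l\le\kappa/2}P_l(\theta)\xi^l$, where $P_l=i^l\E Y_\theta^l/l!$. Then $P_0=1$ and
\[
(\partial_\theta-\Omega^{-1}\Theta(l))P_l=-ig'P_{l-1},\qquad \Theta(l)<0\quad(1\le l\le\kappa/2).
\]
So the $P_l$ are trigonometric polynomials whose coefficients are holomorphic in $\re\Omega>0$.

Fix a smooth function $\psi(\xi)$ that equals one near zero and vanishes for large $\xi$. Since $Y_\theta$ has moments of some order above $\kappa/2$, the function $\Upsilon=\xi^{-\kappa/2}(\Psi-\psi P)$ belongs to $\mathcal L=L^2(d\theta\,d\xi/\xi)$. It solves
\begin{equation}\label{ups}
(\partial_\theta+i\xi g'+\Omega^{-1}\mathsf H)\Upsilon=F_\Omega,\qquad \mathsf H=\frac1q\Bigl(\frac{\kappa^2}{4}-(\xi\partial_\xi)^2\Bigr),
\end{equation}
where $F_\Omega=-\xi^{-\kappa/2}\mathcal A_\Omega(\psi P)$. The function $F_\Omega$ vanishes for large $\xi$ and is $O(\xi^{\lfloor\kappa/2\rfloor+1-\kappa/2})$ near zero. So it is a holomorphic $\mathcal L$-valued function of $\Omega$ in $\re\Omega>0$.

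Replace $i\xi g'$ in \eqref{ups} by the bounded skew-adjoint multiplier $i\min\{\xi,n\}g'$. The operator $\partial_\theta+\Omega^{-1}\mathsf H$ is a Fourier multiplier in $(\theta,\log\xi)$, with real part at least $\re(\Omega^{-1})\kappa^2/(4q)$. Hence the truncated equation has a solution that is holomorphic in $\Omega$ and locally bounded, uniformly in $n$. By Montel's theorem, a subsequence converges weakly to a holomorphic family of solutions of \eqref{ups} in $\mathcal L$.

For real $\Omega$ this solution is unique. Indeed, a solution $\Upsilon\in\mathcal L$ of the homogeneous equation is smooth by parabolic regularity. Test the equation with $\phi^2\overline\Upsilon$, where $\phi$ is a cutoff in $\log\xi$, and take real parts. This gives
\[
\frac{\kappa^2}{4}\|\phi\Upsilon\|_{\mathcal L}^2\le\|(\xi\partial_\xi\phi)\Upsilon\|_{\mathcal L}^2 ,
\]
and letting $\phi\to1$ shows that $\Upsilon=0$. Thus $\Psi=\psi P+\xi^{\kappa/2}\Upsilon$ extends holomorphically to $\re\Omega>0$, and it still solves \eqref{four}.

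\medskip\noindent\textbf{Analyticity of $C_1$.} The functions
\[
V_n(s,\Omega)=\int_0^\infty\psi(\xi)\,[\Psi(\cdot,\xi)]_n\,\xi^{-s-1}\,d\xi
\]
are holomorphic for $\re s<0$ and $\re\Omega>0$. Testing \eqref{four} with $e^{-in\theta}\psi\xi^{-s}$ gives
\[
(in\Omega-\Theta(s))V_n(s)=\frac\Omega2\bigl(V_{n-1}(s-1)-V_{n+1}(s-1)\bigr)+E_n(s,\Omega),
\]
where $E_n$ is entire in $s$ and holomorphic in $\Omega$. This continues $V_n$ meromorphically. For real $\Omega$, if $l\ge1$ and $\re(\kappa_1-l)\ge0$, then $\kappa_1-l$ is not a root of any $in\Omega-\Theta$. So finitely many steps of the recursion show that the residue of $V_1$ at $\kappa_1(\Omega)$ is real-analytic in $\Omega$.

It remains to relate this residue to $C_1$. For $0<\re s<1$ we have
\[
\int_0^\infty(e^{i\xi y}-1)\xi^{-s-1}\,d\xi=\Gamma(-s)\bigl(e^{-i\pi s/2}y_+^s+e^{i\pi s/2}y_-^s\bigr).
\]
Since $-Y_\theta$ has the law of $Y_{\theta+\pi}$, it follows that
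\[
V_1(s)=-2i\,\Gamma(-s)\sin\frac{\pi s}{2}\;[M(\cdot,s)]_1-\int_0^\infty(1-\psi)[\Psi]_1\,\xi^{-s-1}\,d\xi .
\]
The last integral is holomorphic for $\re s>0$. Because $\kappa_1$ is not real, $\Gamma(-\kappa_1)\sin(\pi\kappa_1/2)$ is finite, nonzero and analytic in $\Omega$. Comparing residues shows that $C_1$ is real-analytic.
\end{proof}

\subsection{The fixed-point argument}

With these two lemmas we can solve the consistency condition \eqref{cons}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:per}.}
After an affine change of each coordinate, $x^\pm=\pm\one$. By Laplace's method, the probability densities $\pi_\beta\propto e^{-\beta L}$ converge narrowly to $\pi_\infty=c_+\delta_{\one}+c_-\delta_{-\one}$, with $c_\pm>0$. Put $\tilde\kappa=d(\kappa+1)-1$, and define $\bar x\in(-1,1)$ by
\[
c_+(1-\bar x)^{-\tilde\kappa}=c_-(1+\bar x)^{-\tilde\kappa}.
\]
By Lemma~\ref{lem:coef}, the function
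\[
\mathcal N(\Omega)=C_1(\cos,\Omega)\bigl((1-\bar x)^{\kappa-\kappa_1}+(1+\bar x)^{\kappa-\kappa_1}\bigr)
\]
is real-analytic and nonzero for small $\Omega$. Let $k\ge0$ be its order of vanishing at $\Omega_*$. Let $\alpha\le1$ be the H\"older exponent in Lemma~\ref{lem:tail}.

\medskip\noindent\textbf{The unknowns.}
We look for a consensus point of the form
\[
m(t)=\bigl(x_0+a\,g(\Omega t)\bigr)\one+v(\Omega t),\qquad g=\cos+\tilde g,\qquad a=e^{-\tau},\qquad \Omega=\Omega_*-\epsilon .
\]
Here $\tilde g\in C^1(\T)$ has no Fourier modes of order $0$ or $\pm1$, and $v\in C^1(\T;\one^\perp)$. Let $\mathcal B_j$ be the closed convex set of all $(\tilde g,v,x_0,\epsilon,\tau)$ with
\begin{gather*}
\|\tilde g\|_{C^1}\le j^{-(k+2)/\alpha},\qquad \|v\|_{C^1}\le e^{-j^2},\qquad |x_0-\bar x|\le j^{-k-1},\\
\epsilon_j\le\epsilon\le j^{-2/3},\qquad \Bigl|\tau-\frac{2\pi j}{\sqrt{\kappa+1}}\Bigr|\le j^{1/2}.
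\end{gather*}
We take $\epsilon_j=-j^{-2/3}$ if $k=0$, and $\epsilon_j=1/j$ if $k\ge1$. On $\mathcal B_j$ we have
\begin{equation}\label{gain}
|\mathcal N(\Omega)|\ge cj^{-k},\qquad e^{-Cj^{1/3}}\le|a^{\kappa_1-\kappa-1}|\le e^{Cj^{1/3}},
\end{equation}
where the second statement uses \eqref{crit}.

Let $\rho(\theta,x)$ be the product of the periodic laws associated with the components of $m$. It is a density, by Lemma~\ref{lem:tail} and the absence of atoms. Write $\langle x\rangle=d^{-1}\sum_ix_i$ and $x^\perp=x-\langle x\rangle\one$. For $\beta\le\infty$ define
\[
D=a^{-d\kappa}\int\rho\,d\pi_\beta,\qquad P=a^{-d\kappa}\int x\rho\,d\pi_\beta,\qquad \mathcal F=a^{-1}\bigl(\langle P\rangle-(x_0+ag)D\bigr).
\]
Then \eqref{cons} is equivalent to the two equations $\mathcal F=0$ and $v=P^\perp/D$.

\medskip\noindent\textbf{Expansion for $\beta=\infty$.}
Put $e_\pm=\pm1-x_0-ag$. The $i$-th coordinate is driven by the profile $g+v_i/a$, and $v/a$ is smaller than any power of $a$. So Lemmas~\ref{lem:tail} and~\ref{lem:coef} give, in $C^1(\T)$,
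\[
\frac{\rho(\theta,\pm\one)}{a^{d\kappa}}=\frac{(C_0^\pm)^d}{|e_\pm|^{\tilde\kappa+1}}\Bigl(1+\frac{d\,aR}{e_\pm}+2d\re\Bigl(\frac{C_1^\pm}{C_0^\pm}\Bigl(\frac{a}{|e_\pm|}\Bigr)^{\kappa_1-\kappa}e^{i\theta}\Bigr)+O(a^{1+2\eta})\Bigr).
\]
Set
\[
\Delta_\pm=1\mp x_0,\qquad n_\pm=\frac{c_\pm(C_0^\pm)^d}{\Delta_\pm^{\tilde\kappa}},\qquad N=\sum_\pm\frac{n_\pm}{\Delta_\pm},\qquad N_1=d\sum_\pm\pm n_\pm\frac{C_1^\pm}{C_0^\pm}\Delta_\pm^{\kappa-\kappa_1}.
\]
Since $\mathcal F=a^{-1-d\kappa}\sum_\pm c_\pm e_\pm\rho(\theta,\pm\one)$, we obtain, again in $C^1(\T)$,
\begin{equation}\label{F}
\begin{aligned}
D&=N+O(a^{1-\eta}),\\
\mathcal F&=\frac{n_+-n_-}{a}+N\,\mathcal Kg+2\re\bigl(a^{\kappa_1-\kappa-1}N_1e^{i\theta}\bigr)+O(a^{2\eta}),
\end{aligned}
\end{equation}
where $\mathcal Kg=\tilde\kappa g+dR$. By the equation for $R$, the operator $\mathcal K$ is the Fourier multiplier
\[
\mathcal K_n=\frac{\tilde\kappa\Theta_1+in\Omega}{\Theta_1-in\Omega}.
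\]
Thus
\[
\mathcal K=-\mathrm{Id}+(\tilde\kappa+1)\Theta_1(\Theta_1-\Omega\partial_\theta)^{-1},\qquad \mathcal K^{-1}=-\mathrm{Id}+(\tilde\kappa+1)\Theta_1(\tilde\kappa\Theta_1+\Omega\partial_\theta)^{-1}.
\]
In particular $\mathcal K^{-1}$ is bounded on $C^1(\T)$, and $\mathcal K+\mathrm{Id}$ is compact. Also $P^\perp=0$ for $\beta=\infty$.

\medskip\noindent\textbf{Passage to finite $\beta$.}
Fix $j$, and let $\phi$ be a smooth cutoff that equals one near $\pm\one$ and is supported close to these points. On its support every $x_i$ stays away from $m_i$. There, $\rho$ and $\partial_\theta\rho$ are bounded and Lipschitz in $x$, uniformly on $\mathcal B_j$, by Lemma~\ref{lem:tail}.

The function $(1-\phi)\pi_\beta$ and its first two derivatives tend to zero uniformly as $\beta\to\infty$, even after multiplication by any polynomial. For a $C^2$ function $\psi$ that decays rapidly with its derivatives,
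\begin{equation}\label{gen}
\Omega\,\partial_\theta\int\psi\rho=\int\rho\sum_i\Bigl(-(x_i-m_i)\partial_i\psi+\frac1q(x_i-m_i)^2\partial_{ii}\psi\Bigr).
\end{equation}
Hence $D$ and $P$ converge in $C^1(\T)$ to their values at $\beta=\infty$, uniformly on $\mathcal B_j$. So there is $\beta_j$ such that, for $\beta\ge\beta_j$, the expansions \eqref{F} remain valid and $\|P^\perp/D\|_{C^1}\le e^{-j^2}$.

Fix such a $\beta$. By \eqref{gen} for $\psi\in C_c^\infty$ and by approximation, $\theta\mapsto\int\psi\rho$ is equicontinuous on $\mathcal B_j$ for each $\psi\in C_0(\R^d)$. A second use of \eqref{gen} shows that $\partial_\theta D$ and $\partial_\theta P$ are equicontinuous. By \eqref{Y}, $\rho$ depends narrowly continuously on the unknowns. Therefore $D$ and $P$ are continuous compact maps from $\mathcal B_j$ into $C^1$.

\medskip\noindent\textbf{The equations.}
Put $\mathcal H=(\mathcal F-[\mathcal F]_0)/D$. By the definition of $\mathcal F$, the map $\mathcal H+g$ is compact. By \eqref{F} and \eqref{gain},
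\begin{equation}\label{H}
\mathcal H=\mathcal Kg+2\re\Bigl(a^{\kappa_1-\kappa-1}\frac{N_1}{N}e^{i\theta}\Bigr)+O(a^{2\eta}).
\end{equation}
It suffices to arrange that $v=P^\perp/D$, that $[\mathcal F]_0=0$, and that $[\mathcal H]_n=0$ for all $n\ne0$. Indeed, $\mathcal F$ is then a constant multiple of $D>0$ with mean zero, so it vanishes. We treat the three groups of modes in turn, for large $j$.

\emph{Modes $|n|\ge2$.} Let $\Pi$ be the projection onto these modes. By \eqref{H}, the map
\[
\tilde g-\mathcal K^{-1}\Pi\mathcal H=-\mathcal K^{-1}\Pi(\mathcal H-\mathcal Kg)
\]
is compact and has norm $O(a^{2\eta})$. This is smaller than $j^{-(k+2)/\alpha}$.

\emph{Mode $n=0$.} We have $C_0^\pm=C_0(\cos,\Omega)+O(j^{-k-2})$. By \eqref{F} and the definition of $\bar x$, the mean $[\mathcal F]_0$ is positive for $x_0=\bar x+j^{-k-1}$ and negative for $x_0=\bar x-j^{-k-1}$.

\emph{Mode $n=1$.} Put $\Xi=1-2[\mathcal H]_1/\mathcal K_1$. We must solve $\Xi=1$. At $g=\cos$ and $x_0=\bar x$, the coefficient $N_1$ is a positive multiple of $\mathcal N(\Omega)$. On $\mathcal B_j$ it differs from this value by $O(j^{-k-1})$. So \eqref{H} and \eqref{gain} give
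\[
\Xi=U\epsilon^ka^{\kappa_1-\kappa-1}(1+o(1))\qquad(j\to\infty),
\]
uniformly on $\mathcal B_j$, with a constant $U\ne0$. Hence $\Xi$ has a continuous logarithm on $\mathcal B_j$. With $c_*=\re\kappa_1'(\Omega_*)>0$, it satisfies
\begin{align*}
\re\log\Xi&=c_*\tau\epsilon+k\log|\epsilon|+O(1),\\
\im\log\Xi+2\pi j&=2\pi j-\tau\sqrt{\kappa+1}+O(j^{1/3}),
\end{align*}
where the term $k\log|\epsilon|$ is absent if $k=0$. The first expression is negative at $\epsilon=\epsilon_j$ and positive at $\epsilon=j^{-2/3}$. The second is positive at the lower endpoint for $\tau$ and negative at the upper one.

\medskip\noindent\textbf{Conclusion.}
Let $\mathrm{pr}$ denote the projection of each scalar unknown onto its interval. The map that sends $(\tilde g,v,x_0,\epsilon,\tau)$ to
\[
\Bigl(\tilde g-\mathcal K^{-1}\Pi\mathcal H,\ \ \frac{P^\perp}{D},\ \ \mathrm{pr}\bigl(x_0-[\mathcal F]_0\bigr),\ \ \mathrm{pr}\bigl(\epsilon-\re\log\Xi\bigr),\ \ \mathrm{pr}\bigl(\tau+\im\log\Xi+2\pi j\bigr)\Bigr)
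\]
is a continuous compact map of $\mathcal B_j$ into itself. By Schauder's theorem it has a fixed point. The sign conditions show that no scalar coordinate of this point is an endpoint of its interval. So $[\mathcal F]_0=0$, $\log\Xi=-2\pi ij$, $\Pi\mathcal H=0$ and $v=P^\perp/D$. Thus \eqref{cons} holds, and $\rho$ is a periodic solution.

The asymptotic formulas follow from the definition of $\mathcal B_j$. The period is minimal because $[g]_1\ne0$. The lower bound near $x^\pm$ follows from \eqref{exp} and $C_0^\pm>0$. Finally, $a$ is the amplitude of the first harmonic of $\langle m\rangle$, which is invariant under time translation. For $j=n^3$ with $n$ large, the ranges of $a$ in the sets $\mathcal B_j$ are disjoint. So any prescribed number of distinct periodic solutions exists once $\beta$ is large enough. \qed

\end{document}
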